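# Correspondence-free Associative Learning with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

*A linear mapping between channel vectors is to be learned from unordered groups of inputs and outputs. Jonsson and Felsberg showed that least squares converges to a biased version of the problem with known correspondences, provided that the outliers are distributed like the inliers. We recover the unbiased problem when both the outlier distributions and the number of correspondences are unknown. We also determine the minimax error, up to constants, for all group sizes and all numbers of samples. For a noise-free Hölder mapping, a refined estimator agrees to first order with the one that is given the true pairs.*

## 1 Introduction

A regression method normally receives each input together with its output. In correspondence-free learning it receives $T$ groups of $m$ inputs and $n$ outputs. Each group hides $n_c$ true pairs, and its other points are outliers.

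Jonsson and Felsberg [11] sum the channel vectors within each group and fit a linear mapping to the sums. Their Theorem 1 assumes that outliers and inliers have the same distribution. It states that, as $T\to\infty$ and up to scale, the fit minimizes the ordered least-squares objective plus a penalty on the means. Output outliers make this penalty harmful, and outliers with other distributions are not covered. An online method was developed in [7].

Later theory mostly concerns groups without outliers. The joint distribution can then be estimated consistently [3], and for parametric families at a rate uniform in the group size [4]. Centering the sums gives similar guarantees in learning from label proportions [5]. The closest result is due to Chen, Gentile, Kaplan and Koren [6], who reduce learning to covariance estimation and obtain the sharp rate $T^{-1/2}$ for fully matched groups. Their reduction uses the inlier marginals and the number of pairs, both of which are hidden by outliers. Jiao, Wu and Xu [10], extending [1], allow unmatched points, but they test for a known joint distribution and their unmatched points follow its marginal.

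We recover the hidden quantities from cross-cumulants of orders three and four. Cross-cumulants are a known means of removing disturbances that affect only one of two views [8], [12]. In a general additive model they leave the mean of the shared component undetermined. Here that mean can be found, because sums of products of features are also observable. We prove that the cost of the higher orders is unavoidable for every method.

Sect. 2 describes the model and the estimator. Sect. 3 states and proves the results, and Sect. 4 works through an example.

## 2 Correspondence-free Learning with Outliers

### 2.1 Notation and Problem Formulation

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^{d'}$. The $T$ training samples are i.i.d. Each is made of

- $n_c\ge1$ inlier pairs with law $\pi$, whose marginals are $\mu$ and $\nu$;
- $m-n_c$ input outliers and $n-n_c$ output outliers, each with its own arbitrary law.

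These pairs and points are mutually independent. Only the multiset of inputs and the multiset of outputs are observed. The law $\pi$ is arbitrary, so both $y=f(x)$ and noisy relations are allowed.

Write $\mu(\phi)=\int\phi\,d\mu$. Let $p$ be the average of the laws of the $m$ inputs, and $q$ that of the $n$ outputs. Prior knowledge is expressed by

$$\|p-\mu\|_1\le\eta,\qquad \|q-\nu\|_1\le\eta,\qquad n_c\in\mathcal I=\{k,\dots,k+w\}, \tag{1}$$

where $1\le k\le k+w\le\min(m,n)$. No such knowledge is required, since $\eta=2$ and $\mathcal I=\{1,\dots,\min(m,n)\}$ are always valid. The theorem of [11] has $\eta=0$.

Unmarked norms of vectors, matrices and tensors are Euclidean (Frobenius).

### 2.2 Channel Representations

The channel vectors $\mathbf a(x)$ and $\mathbf u(y)$ each have at least two components. These are continuous, nonnegative and linearly independent, and they sum to one, as B-spline channels do.

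A *feature* is a measurable map from $\mathcal X$ or $\mathcal Y$ into the unit ball of a Euclidean space. Examples are $\mathbf a$, $\mathbf a\mathbf a^{\mathrm T}$ and $\mathbf u$. A bar denotes the sum of a feature over one sample. We put

$$\boldsymbol\Delta=\mathrm E_\pi[\mathbf u\mathbf a^{\mathrm T}]-\nu(\mathbf u)\mu(\mathbf a)^{\mathrm T}.$$

### 2.3 Solution Method

For input features $\phi_1,\dots,\phi_i$ and output features $\psi_1,\dots,\psi_j$, with $i,j\ge1$, let the *bracket* $[\phi_1,\dots,\phi_i|\psi_1,\dots,\psi_j]$ be the joint cumulant tensor of $\bar\phi_1,\dots,\bar\psi_j$. Cumulants add over independent contributions, and an outlier contributes to one side only. Hence

$$[\phi_1,\dots,\phi_i|\psi_1,\dots,\psi_j]=n_c\operatorname{cum}_\pi(\phi_1,\dots,\phi_i,\psi_1,\dots,\psi_j). \tag{2}$$

In particular $[\mathbf a|\mathbf u]=n_c\boldsymbol\Delta$.

Let $g(x)$ and $h(y)$ be scalar features, with centered versions $g_0$ and $h_0$ under $\pi$. Then

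$$\operatorname{cum}(\phi,g,h)=\operatorname{Cov}(\phi g,h)-\mu(\phi)\operatorname{Cov}(g,h)-\mu(g)\operatorname{Cov}(\phi,h),$$

$$\operatorname{cum}(g,g,h,h)=\operatorname{Cov}(g_0^2,h_0^2)-2\operatorname{Cov}(g,h)^2.$$

With $D=[g|h]$, equation (2) turns these into

$$P(\phi):=[\phi g|h]-[\phi,g|h]=D\mu(\phi)+\mu(g)[\phi|h], \tag{3}$$

$$Q:=[g^2|h^2]-2\mu(g)[g|h^2]-2\nu(h)[g^2|h]+4\mu(g)\nu(h)D-[g,g|h,h]=\frac{2D^2}{n_c}. \tag{4}$$

Suppose $D\ne0$. Taking $\phi=g$ in (3) determines $\mu(g)$, and then (3) determines every $\mu(\phi)$. The same holds for $\nu$. Finally, (4) determines $n_c$.

To estimate a bracket of order $l=i+j\le4$ we use Good's device [9]. Form $\lfloor T/l\rfloor$ disjoint blocks of $l$ samples. In each block put $\phi^\circ=\sum_{t=1}^l\omega^t\bar\phi_t$, where $\omega$ is a primitive $l$th root of unity. The estimate, marked by a hat, is the average over the blocks of $l^{-1}\operatorname{Re}(\phi_1^\circ\otimes\dots\otimes\psi_j^\circ)$.

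The method has four steps. A quotient by zero is read as zero.

1. Let $\hat{\mathbf E}=\widehat{[\mathbf a|\mathbf u]}$. Put $g=\mathbf v^{\mathrm T}\mathbf a$ and $h=\mathbf v'^{\mathrm T}\mathbf u$, where $\mathbf v,\mathbf v'$ are leading unit singular vectors, so that $\hat D=\|\hat{\mathbf E}\|_{\rm op}$.
2. Let $\tilde g$ be $\hat P(g)/(2\hat D)$ clipped to $[-1,1]$. For an input feature $\phi$, put $\tilde\mu(\phi)=(\hat P(\phi)-\tilde g\,\widehat{[\phi|h]})/\hat D$. Let $\hat\mu(\phi)$ be its projection onto the ball of radius $\eta$ around the average of $\phi$ over all $mT$ inputs. Define $\tilde h$ and $\hat\nu$ symmetrically.
3. Compute $\hat Q$ from the definition in (4), using $\tilde g$ and $\tilde h$ for the means. Let $\hat n\in\mathcal I$ minimize $|\hat n\hat Q-2\hat D^2|$.
4. Let $\hat{\mathbf G}$ and $\hat{\mathbf H}$ be the projections onto the unit ball of $\hat\mu(\mathbf a\mathbf a^{\mathrm T})$ and $\hat{\mathbf E}/\hat n+\hat\nu(\mathbf u)\hat\mu(\mathbf a)^{\mathrm T}$. Return $\hat{\mathbf C}=\hat{\mathbf H}\hat{\mathbf G}^{+}$.

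## 3 Finite-sample and Asymptotical Properties

### 3.1 The Ideal Ordered Problem

With known pairs and unlimited data one would minimize $\mathrm E_\pi\|\mathbf C\mathbf a-\mathbf u\|^2$. The normal equations are $\mathbf C\mathbf G_c=\mathbf H_c$, where

$$\mathbf G_c=\mu(\mathbf a\mathbf a^{\mathrm T}),\qquad \mathbf H_c=\boldsymbol\Delta+\nu(\mathbf u)\mu(\mathbf a)^{\mathrm T}.$$

These two matrices determine the objective up to an additive constant. Both have norm at most one, as does $\boldsymbol\Delta$. When $\mathbf G_c$ is invertible we write $\mathbf C_c=\mathbf H_c\mathbf G_c^{-1}$.

### 3.2 The Correspondence-free Problem

For real $T>0$ define

$$r_{n_c}(T)=\frac1{n_c}\sqrt{\frac{mn}{T}}+\min\left\{\eta,\ \frac1{n_c}\sqrt{\frac{mn(m+n)}{T}}\right\}+\frac1{n_c}\min\left\{w,\ \left\lfloor\frac{mn}{\sqrt T}\right\rfloor\right\}. \tag{5}$$

**Theorem 1** *Assume (1) and $\|\boldsymbol\Delta\|_{\rm op}\ge\lambda>0$. There is a constant $K$, depending only on $\lambda$, such that for all $T\ge4$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

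$$\|\hat{\mathbf G}-\mathbf G_c\|+\|\hat{\mathbf H}-\mathbf H_c\|\le\delta:=K\,r_{n_c}(\varepsilon T/K).$$

*If also $\mathbf G_c\succeq\gamma\mathbf I$ and $\delta\le\gamma/2$, then on this event $\|\hat{\mathbf C}-\mathbf C_c\|\le2\delta/\gamma^2$.*

**Theorem 2** *There is $c>0$, depending only on the channels, with the following property. Let $m,n,T,\mathcal I$ and $0\le\eta\le2(1-k/\max(m,n))$ be arbitrary. For every estimator $\tilde{\mathbf C}$ there is a model satisfying (1), $\|\boldsymbol\Delta\|_{\rm op}\ge c$ and $\mathbf G_c\succeq c\mathbf I$, under which*

$$\|\tilde{\mathbf C}-\mathbf C_c\|\ge c\min\{1,\ r_k(T/c)\}$$

*with probability at least $1/5$. The model can be chosen with $y=f(x)$ for a measurable $f$, and with i.i.d. outliers in each space.*

The restriction on $\eta$ loses nothing, since its upper limit is always valid in (1).

We discuss the consequences before giving the proofs. As $T\to\infty$, Theorem 1 yields the ordered problem itself, with no penalty and no unknown scale. Its constant does not depend on the number of channels.

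Some dependence between inputs and outputs is necessary. If $\pi$ is a product measure and $n=2n_c$, the output inliers can exchange roles with i.i.d. output outliers. In the setting of [11], however, our method with $\eta=0$ is consistent even if $\boldsymbol\Delta=0$. The estimated means are then plain averages, and $\hat{\mathbf E}/\hat n\to0$.

Together, the theorems identify (5) as the minimax rate. Its three terms are the costs of not knowing the pairing, the outlier laws and the number of pairs. For example, let $m=n=2k$ and fix a small target error. The necessary and sufficient number of samples grows as follows.

| Outlier laws | Number of pairs | Samples |
|---|---|---|
| as the inliers | $n_c=k$ | $\Theta(1)$ |
| unknown | $n_c=k$ | $\Theta(n)$ |
| either | $k\le n_c\le2k$ | $\Theta(n^2)$ |

For $m=n=k$ the rate reduces to $T^{-1/2}$, the case already understood from [6].

The mappings constructed for Theorem 2 oscillate rapidly. For a fixed regular mapping, all three costs vanish asymptotically. Let $\mathbf C_T^{\rm ord}$ be the least-squares solution computed from the $n_cT$ true pairs.

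**Theorem 3** *Fix a model in which $y=f(x)$ with $f$ Hölder continuous, $\mu$ has a density bounded away from zero, $\nu$ has no atoms, and $\boldsymbol\Delta\ne0$. There is an estimator $\check{\mathbf C}$, using no knowledge of $n_c$, the distributions or the Hölder exponent, such that*

$$\sqrt T\,(\check{\mathbf C}-\mathbf C_T^{\rm ord})\to0\quad\text{in probability}.$$

Thus $\check{\mathbf C}$ shares both the limit and the limiting distribution of the ordered solution.

### 3.3 Proof of Theorem 1

In this subsection, $\lesssim$ hides constants depending only on $\lambda$.

**Lemma 1** *An estimated bracket with $i$ input and $j$ output features, $i+j\le4$, has mean squared error at most an absolute constant times $m^in^j/T$.*

*Proof.* A joint cumulant of order $l'$ of the circled variables contains the factor $\sum_t\omega^{tl'}$. This is zero for $1\le l'<l$ and equals $l$ for $l'=l$. The moment-cumulant formula therefore shows that the estimate is unbiased.

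Since $\sum_t\omega^t=0$, each $\phi^\circ$ is a sum of $lm$ independent centered vectors of norm at most 2. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathrm E\|\phi^\circ\|^8=O(m^4)$, and likewise $\mathrm E\|\psi^\circ\|^8=O(n^4)$. By Hölder's inequality one block has second moment $O(m^in^j)$. The blocks are independent. ∎

Put $e=K_0\sqrt{mn/(\varepsilon T)}$, with $K_0$ a large absolute constant. Each bracket used by the method is a contraction, with the unit vectors $\mathbf v,\mathbf v'$, of a bracket whose features do not depend on the data. To obtain the latter, replace $g,h$ by $\mathbf a,\mathbf u$ and products by tensor products. The estimates are related by the same contraction.

Apply Lemma 1 and Markov's inequality to this bounded number of tensors. With probability at least $1-\varepsilon$:

- every bracket of type $(i,j)$ used by the method has error at most $e\,m^{(i-1)/2}n^{(j-1)/2}$, simultaneously for all $\mathbf v,\mathbf v'$;
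- the averages in step 2 are within $e/n_c$ of their expectations $p(\phi)$ and $q(\psi)$.

The second statement uses that these averages have variance at most $1/T$ and that $n_c^2\le mn$. We work on this event.

The total error never exceeds 4, so we may assume $e\le\lambda n_c/4$. Then $D$ and $\hat D$ lie in $[\lambda n_c/2,\,2n_c]$. Note also that every true bracket of order two has norm at most $n_c$.

*The means.* Since $P(g)=2D\mu(g)$, we have $|\tilde g-\mu(g)|\lesssim e\sqrt m/n_c$. By (3),

$$\hat D\,(\tilde\mu(\phi)-\mu(\phi))=(\hat P-P)(\phi)-(\hat D-D)\mu(\phi)-\tilde g\,(\widehat{[\phi|h]}-[\phi|h])-(\tilde g-\mu(g))[\phi|h].$$

The right side has norm $\lesssim e\sqrt m$. By (1), $\mu(\phi)$ is within $e/n_c$ of the ball in step 2. That ball has diameter $2\eta$, and projection onto it is a contraction. Therefore

$$\|\hat\mu(\phi)-\mu(\phi)\|\lesssim e/n_c+\min\{\eta,\ e\sqrt m/n_c\}. \tag{6}$$

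The same bounds hold on the output side, with $n$ in place of $m$.

*The number of pairs.* The bounds on $\tilde g$ and $\tilde h$ give $|\hat Q-Q|\lesssim e\sqrt{mn}$. By the choice of $\hat n$ and by (4),

$$|\hat n-n_c|\,|\hat Q|\le2|n_c\hat Q-2\hat D^2|\le2n_c|\hat Q-Q|+4|\hat D^2-D^2|\lesssim n_ce\sqrt{mn}.$$

Also $Q\ge\lambda^2n_c/2$. If $\hat Q\ge Q/2$, we obtain $|\hat n-n_c|\lesssim e\sqrt{mn}$. Otherwise $n_c\lesssim|\hat Q-Q|\lesssim e\sqrt{mn}$. In both cases the integer $\ell=\min\{|\hat n-n_c|,n_c\}$ satisfies

$$\ell\le\min\{w,\ \lfloor K_1e\sqrt{mn}\rfloor\} \tag{7}$$

for some $K_1$ depending only on $\lambda$.

*The matrices.* If $\ell\le n_c/2$, then $\|\hat{\mathbf E}/\hat n-\boldsymbol\Delta\|\le2(e+\ell)/n_c$. If $\ell>n_c/2$, the total error is at most $4\le8\ell/n_c$. Combining this with (6) and (7) proves the first claim.

The second claim follows from

$$\hat{\mathbf C}-\mathbf C_c=\big(\hat{\mathbf H}-\mathbf H_c-\mathbf C_c(\hat{\mathbf G}-\mathbf G_c)\big)\hat{\mathbf G}^{-1},$$

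since $\gamma\le1$, $\|\mathbf C_c\|\le1/\gamma$ and $\|\hat{\mathbf G}^{-1}\|_{\rm op}\le2/\gamma$. ∎

### 3.4 Proof of Theorem 2

For each term of (5) we construct two models that are hard to distinguish. Matching low-order moments for this purpose is a familiar idea, used for instance in [2]. Our polynomial notation is a bivariate form of the Krawtchouk expansion [13]. In this subsection, $\lesssim$ hides absolute constants.

We use Le Cam's method [14] in the following form. Suppose that two laws of one sample have Hellinger distance $\|\sqrt F-\sqrt{F'}\|_2\le1/(2\sqrt T)$. Their $T$-fold products then have total variation distance at most $1/2$. Under one of them, with probability at least $1/4$, a given estimator errs by at least half the distance between the two values of $\mathbf C_c$.

**A family of models.** Choose functions $g(x),h(y)\in\{\pm1\}$ with integral zero, constant on the cubes of a dyadic grid, such that

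$$\mathbf a_1=\int g\,\mathbf a\,dx\ne0,\qquad \mathbf u_1=\int h\,\mathbf u\,dy\ne0.$$

This is possible because the encodings are continuous and not constant. If a choice fails, exchange the signs of two oppositely signed cubes on which the encoding has different means.

For the bounds on Hellinger distances assume $m\ge n$; otherwise exchange the two spaces. Let $|\theta_i|,|\rho_i|\le1/4$ for $i\le m$, with $\rho_i=0$ for $i>n$. Independently draw a pair with density $1+\theta_ig+\rho_igh$ for each $i\le n$, and an input with density $1+\theta_ig$ for each $i>n$. When $\rho_i=0$, the points with index $i$ are independent and can serve as outliers.

Let $Z_1$ and $Z_2$ count the points with $g=1$ and with $h=1$. Given $Z=(Z_1,Z_2)$, the law of the unordered sample does not depend on the parameters. It therefore suffices to compare the laws of $Z$. With $\sigma=(\xi-1)/(\xi+1)$ and $\tau=(\zeta-1)/(\zeta+1)$,

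$$\mathrm E[\xi^{Z_1}\zeta^{Z_2}]=\Big(\frac{1+\xi}2\Big)^m\Big(\frac{1+\zeta}2\Big)^nF,\qquad F=\prod_{i=1}^m(1+z_i),\quad z_i=\sigma(\theta_i+\rho_i\tau).$$

In this way we identify polynomials in $(\sigma,\tau)$ of degrees at most $(m,n)$ with signed measures on the values of $Z$. Put

$$\|R\|_F^2=\sum_Z\frac{R(Z)^2}{F(Z)},\qquad F_J=\prod_{i\notin J}(1+z_i).$$

The endpoints of a smooth path of parameters have Hellinger distance at most $\frac12\int\|\dot F\|_F\,ds$.

**Lemma 2** *If $i\le|J|\le3$ and $j\le|J\cap\{1,\dots,n\}|$, then $\|\sigma^i\tau^jF_J\|_F\lesssim m^{-i/2}n^{-j/2}$.*

*Proof.* The identity $1+z_l=\frac12\cdot1+\frac12(1+2z_l)$ writes each factor as a mixture of two probability laws. The first of them gives independent fair signs. Hence $F\ge F_J/8$ as measures. Moreover $F_J=\mathrm E_VU_V$, where $U_V=\prod_{l\in V}(1+2z_l)$ and $V$ is a uniformly random subset of the complement of $J$. Joint convexity of $(R,F)\mapsto R^2/F$ gives

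$$\|\sigma^i\tau^jF_J\|_F^2\le8\,\mathrm E_V\|\sigma^i\tau^jU_V\|_{U_V}^2.$$

Under $U_V$, the indices outside $V$ supply $m'\ge i$ fair input signs and $n'\ge j$ fair output signs. Multiplication by $\sigma^i\tau^j$ weights the law by a product of $i$ of these input signs and $j$ of these output signs. By symmetry we may use the average of all such products as the weight. The products are orthonormal, and the density of $\sigma^i\tau^jU_V$ with respect to $U_V$ is the conditional expectation of the weight given $Z$. Thus

$$\|\sigma^i\tau^jU_V\|_{U_V}^2\le\binom{m'}i^{-1}\binom{n'}j^{-1}.$$

The variable $m'$ stochastically dominates $\mathrm{Bin}(m,\frac12)$, so $\Pr(m'<m/4)\le\exp(-m/8)$. It follows that $\mathrm E\binom{m'}i^{-2}\lesssim m^{-2i}$, and similarly for $n'$. The Cauchy–Schwarz inequality finishes the proof. ∎

We have $\dot F=\sum_i\dot z_iF_{\{i\}}$. If $\sum_i\dot z_i=0$, subtracting $F_{\{1\}}$ from each $F_{\{i\}}$ gives

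$$\dot F=\sum_{i\ge2}\dot z_i(z_1-z_i)F_{\{1,i\}}. \tag{8}$$

Below, $c_0$ is a small absolute constant, and unspecified $\rho_i$ are zero.

**First term.** Take $\theta=0$. Move $\rho_1=\dots=\rho_k$ from $1/4$ to $1/4-\delta$, where

$$\delta=\min\{1/8,\ c_0\sqrt{mn/T}/k\}.$$

By Lemma 2 the distance is $\lesssim k\delta/\sqrt{mn}\le c_0/\sqrt T$.

**Second term.** Put $o=m-k$. We may assume $o\ge1$, since otherwise $\eta=0$. We may also assume $m\ge3$, since otherwise the second term is at most twice the first. Fix $\rho_1=\dots=\rho_k=1/4$ and put

$$\delta=\min\{\eta/16,\ c_0m\sqrt{n/T}/k\}\le o/(8m).$$

Let $\theta^0$ equal $\delta$ on the $k$ inliers and $-k\delta/o$ on the $o$ input outliers. We compare $\theta^0$ with $-\theta^0$. In both models $p$ is uniform, $\|p-\mu\|_1=\delta$ and $q=\nu$, so (1) holds.

We join the two vectors by a half circle. Let $b=\min(k,o)$ and $b'=\max(1,\lfloor b/2\rfloor)\in[b/3,b]$. In the larger of the two index groups choose $2b'$ coordinates. Let $\theta^1$ take one positive value on half of them, the opposite value on the other half, and zero elsewhere. Scale it so that

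$$\|\theta^1\|^2=\|\theta^0\|^2\le2k^2\delta^2/b.$$

Then $\theta^1$ is orthogonal to $\theta^0$, and both have coordinate sum zero. The half circle $\theta(s)=\theta^0\cos s+\theta^1\sin s$ therefore satisfies

$$\sum_i\dot\theta_i=\sum_i\theta_i\dot\theta_i=0,\qquad \|\dot\theta\|_1\le4k\delta,\qquad \|\theta\|_\infty\le2k\delta/b\le2m\delta/o\le1/4.$$

The numbers $\beta_i=\dot\theta_i(\theta_1-\theta_i)$, $i\ge2$, sum to zero. We can thus repeat the subtraction in (8), now with $F_{\{1,2\}}$, and obtain

$$\dot F=\sum_{i\ge2}\dot\theta_i(\rho_1-\rho_i)\sigma^2\tau F_{\{1,i\}}+\sum_{i\ge3}\beta_i\sigma^2(z_2-z_i)F_{\{1,2,i\}}.$$

Only the monomials $\sigma^2\tau$, $\sigma^3$ and $\sigma^3\tau$ multiply the factors $F_J$, and each $J$ contains the index 1. By Lemma 2 and $m\ge n$, the distance is $\lesssim k\delta/(m\sqrt n)\le c_0/\sqrt T$.

**Third term.** Take $\theta=0$ and $j=\min\{w,k,\lfloor c_0mn/\sqrt T\rfloor\}$. Compare $k$ pairs having $\rho_i=1/4$ with $k+j$ pairs having $\rho_i=k/(4(k+j))$. On the straight path between them, $\sum_i\dot\rho_i=0$ and $\|\dot\rho\|_1\le j/2$. By (8),

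$$\dot F=\sum_{i=2}^{k+j}\dot\rho_i(\rho_1-\rho_i)\sigma^2\tau^2F_{\{1,i\}}.$$

The distance is therefore $\lesssim j/(mn)\le c_0/\sqrt T$. The inlier parameters differ by at least $\delta:=j/(8k)$.

**Separation of the solutions.** At every endpoint, $\boldsymbol\Delta=\rho\,\mathbf u_1\mathbf a_1^{\mathrm T}$ with $\rho\ge1/8$, and $\frac34\int\mathbf a\mathbf a^{\mathrm T}dx\preceq\mathbf G_c\preceq\mathbf I$. The channels sum to one, so $\mathbf G_c\mathbf 1=\mu(\mathbf a)$ and $\mathbf 1^{\mathrm T}\mathbf a_1=0$. Consequently

$$\mathbf C_c=\nu(\mathbf u)\mathbf 1^{\mathrm T}+\rho\,\mathbf u_1\mathbf a_1^{\mathrm T}\mathbf G_c^{-1},\qquad \mathbf C_c\,\mu(\mathbf a)=\nu(\mathbf u).$$

For the first and third terms only $\rho$ changes, and the solutions differ by at least $\delta\|\mathbf u_1\|\|\mathbf a_1\|$.

For the second term, label the models by $\pm$. If $m\ge n$, then $\nu$ is common to both and $\mu_+(\mathbf a)-\mu_-(\mathbf a)=2\delta\mathbf a_1$. Hence

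$$(\mathbf C_+-\mathbf C_-)\mu_+(\mathbf a)=-2\delta\,\mathbf C_-\mathbf a_1=-\tfrac12\delta\,(\mathbf a_1^{\mathrm T}\mathbf G_-^{-1}\mathbf a_1)\,\mathbf u_1,$$

and the solutions differ by at least $\frac12\delta\|\mathbf a_1\|^2\|\mathbf u_1\|$. If $n>m$, the inlier densities are $1\pm\delta h+gh/4$, and $\mathbf C_+-\mathbf C_-=2\delta\,\mathbf u_1\mathbf 1^{\mathrm T}$.

Choose $c_0$ so that all three Hellinger distances are at most $1/(2\sqrt T)$. The construction with the largest $\delta$ then gives the asserted bound with probability $1/4$.

**Removing the noise.** Take the model under which the estimator fails. Choose measurable maps $\Phi_{\pm1}:[0,1)\to\mathcal Y$ that carry the uniform law to the law of $y$ given $g(x)=\pm1$. On each cube $A$ of a fine dyadic grid, let $x^A$ be the first coordinate rescaled to $[0,1)$, and put

$$f(x)=\Phi_{g(x)}(x^A+\chi_A\bmod1).$$

For any shifts $\chi_A$, the law of the output given the cube is unchanged. So $\mu$, $\nu$, $\mathbf G_c$ and (1) are unchanged. The change in $\mathbf H_c$ tends to zero as the grid is refined, uniformly in the shifts, because $\mathbf a$ is uniformly continuous.

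Now take the shifts independent and uniform. Inliers in distinct cubes then receive independent outputs with the original conditional laws. The probability that two of the $n_cT$ inliers share a cube tends to zero. Thus the law of the data, averaged over the shifts, converges in total variation to the original law. For a fine enough grid and some choice of shifts, half the error bound persists with probability at least $1/5$. ∎

### 3.5 Proof of Theorem 3

We find a thin band around the graph of $f$, sum over the pairs in it, and correct for false matches. Constants may now depend on the fixed model.

**The band.** Use the first $T_0=\lceil\sqrt T\rceil$ samples as a pilot. Partition $\mathcal X$ into cubes $A$ of side $1/\lceil T^{1/(8d)}\rceil$, and $\mathcal Y$ into cubes $B$ of side $1/\lceil\log T\rceil$. Write $B\sim B'$ if the cubes are equal or touch. Lemma 1, applied to the vectors of indicators, estimates all the numbers

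$$[1_A|1_B]=n_c\,\mu(A)\big(\Pr(f(x)\in B\mid x\in A)-\nu(B)\big)$$

with uniform error $O_P(T^{-1/4})$. Let $B(A)$ maximize the estimate over $B$.

For large $T$, Hölder continuity implies that $f(A)$ meets at most $2^{d'}$ cubes, all touching each other. Since $\nu$ has no atoms, $\max_B\nu(B)\to0$. For each $A$, some bracket is therefore at least a constant times $T^{-1/8}$, whereas cubes missing $f(A)$ have nonpositive brackets. With probability tending to one, every $B(A)$ meets $f(A)$. We work on this event.

Let $A_B$ be the union of the cubes $A$ with $B(A)=B$. Let $B^*$ be $B$ with all output values seen in the pilot removed, and put

$$\Lambda=\bigcup_{B\sim B'}A_B\times B'^*.$$

A new true pair lies in $\Lambda$ almost surely, and $\max_B\mu(A_B)\le3^{d'}\max_B\nu(B)\to0$.

Moreover, $\max_Bq(B^*)\to0$ in probability. Indeed, the atomless part of $q$ gives uniformly small mass to small cubes, and every atom is eventually seen in the pilot. Hence $(p\otimes q)(\Lambda)\to0$ in probability. From now on we condition on the pilot.

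**False matches.** Let $\Psi(x,y)=\phi(x)\otimes\psi(y)$ be either $\mathbf u\mathbf a^{\mathrm T}$ or $\mathbf a\mathbf a^{\mathrm T}$, with $\psi=1$ in the second case. For $T_0<t<T$ put

$$W_t=\sum_{i,j}(\Psi1_\Lambda)(x_{t,i},y_{t,j})-\sum_{i,j}(\Psi1_\Lambda)(x_{t,i},y_{t+1,j}).$$

Let $R_t$ be $W_t$ minus the sum of $\Psi$ over the true pairs of sample $t$. The laws of the non-corresponding pairs within a sample add up to $mn\,p\otimes q-n_c\,\mu\otimes\nu$. Those of the pairs across two samples add up to $mn\,p\otimes q$. Therefore

$$\mathrm ER_t=-n_c\Gamma,\qquad \Gamma=(\mu\otimes\nu)(\Psi1_\Lambda).$$

The $R_t$ are bounded and 1-dependent, and $\Pr(R_t\ne0)\le2mn\,(p\otimes q)(\Lambda)$. By Chebyshev's inequality their average is $-n_c\Gamma+o_P(T^{-1/2})$.

**The correction.** Consider the features $\phi^*=(\phi1_{A_B})_B$ and $\psi^*=(\psi1_{B^*})_B$. Then

$$\Gamma=\sum_{B\sim B'}\mu(\phi^*)_B\otimes\nu(\psi^*)_{B'}$$

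is a bilinear map of norm at most $3^{d'}$, evaluated at their means. Both means tend to zero, since

$$\|\mu(\phi^*)\|^2\le\max_B\mu(A_B),\qquad \|\nu(\psi^*)\|^2\le\max_B\nu(B).$$

Run the method of Sect. 2.3, without prior knowledge, on the samples after the pilot. The bound (6) holds for any feature, whatever its dimension. It therefore estimates both means with error $O_P(T^{-1/2})$. By bilinearity, the plug-in estimate satisfies

$$\hat\Gamma-\Gamma=o(1)\,O_P(T^{-1/2})+O_P(T^{-1})=o_P(T^{-1/2}).$$

By (7), $\hat n=n_c$ with probability tending to one.

Let $W$ be the average of the $W_t$. Then $W/\hat n+\hat\Gamma$ differs by $o_P(T^{-1/2})$ from the average of $\Psi$ over the true pairs with $T_0<t<T$. Including the omitted samples changes that average by $(T_0+1)/T$ times the difference of two consistent sample means, which is again $o_P(T^{-1/2})$.

We have thus estimated both empirical matrices of the ordered problem to within $o_P(T^{-1/2})$. The density of $\mu$ is bounded below and the channels are linearly independent, so $\mathbf G_c$ is invertible. Solving the estimated normal equations gives $\check{\mathbf C}$. ∎

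## 4 Example

Take $\mathbf a(x)=(1-x,x)^{\mathrm T}$ and the same encoding for $y$. Each sample contains one pair with $y=x$ uniform on $\{0,1\}$, one input outlier with the same law, and two output outliers equal to 1. The least-squares fit of [11] converges to

$$\begin{pmatrix}1/2&0\\1&3/2\end{pmatrix},$$

so the channel of the value 1 dominates for both inputs.

Now use $g=2x-1$ and $h=2y-1$ in (3) and (4). We find $D=1$ and $P(g)=0$, so $\mu(g)=0$, and likewise $\nu(h)=0$. Since $[g,g|h,h]=-2$, we get $Q=2$ and $n_c=1$. Hence $\mathbf G_c=\mathbf H_c=\mathbf I/2$, and the correct mapping $\mathbf C_c=\mathbf I$ is recovered.

## 5 Conclusions

The ordered problem can be recovered from unordered groups with independent outliers of arbitrary distributions, provided that the encoded inliers are correlated. The optimal error is given by (5). For noise-free Hölder mappings, the missing correspondences cost nothing to first order under the conditions of Theorem 3. The optimal dependence on $\lambda$, and that of the error in $\mathbf C_c$ on the number of channels, are not determined here.
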